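# A dispersion threshold for the nonlinear capacity limit in the wideband Mitra–Stark model

Claude

*Autonomous unpublished manuscript*

**Mitra and Stark described cross phase modulation in an optical fiber by a Schrödinger equation with a random potential, and found a lower bound to the capacity which peaks and then falls with launch power. Here we ask whether the capacity itself does so. We treat periodic frames, a potential which is white in distance and has bandwidth $B$, and a signal band much wider than $B$. The answer depends on a single number, $\Delta\approx\pi|\beta|LB^2$, where $\beta$ is the dispersion and $L$ the length. If $\Delta<1/3$, the spectral efficiency grows without bound, asymptotically at least as $1-3\Delta$ times the logarithm of the power, provided the signal band is widened sufficiently as the power rises. If $\Delta>1/3$ and the amplifier noise is weak, the capacity, optimized over all inputs, does fall after the predicted peak. For $\Delta\le1/2$ our upper and lower bounds agree to leading order at weak noise, over a range of powers extending beyond that peak. In this range the loss caused by the nonlinearity is $\Delta$ times the loss in the Mitra–Stark formula.**

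In a wavelength division multiplexed fiber, each signal sees a refractive index modulated by the intensities of the others. Mitra and Stark [1] represented this effect by the equation
$$i\partial_zE=\frac{\beta}{2}\partial_t^2E+V(z,t)E,\tag{1}$$
where $V$ is Gaussian and delta correlated in $z$, with a strength $\eta$ proportional to the square of the launch power $I$ per channel. Write
$$\rho=I/I_{\rm n},\qquad g=\eta L=(I/I_0)^2,\qquad \Lambda=I_0/I_{\rm n},$$
where $I_{\rm n}$ is the amplifier noise power and $I_0$ is their nonlinear power scale. From the second moments of the input and output they bounded the maximal spectral efficiency $\mathcal C$ by
$$\mathcal C\ \ge\ \ln(1+\rho)-\ln\big(1+\rho(1-e^{-g})\big).\tag{2}$$
For large $\Lambda$ the right side peaks at $\rho$ of order $\Lambda^{2/3}$, with height about $\frac23\ln\Lambda$. They argued that the true capacity has the same qualitative shape.

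Whether such a peak is a real limit has been debated since. The model was developed further in [2]. Dar, Shtaif and Feder [3] obtained higher rates from the correlations of nonlinear phase noise. Secondini and Forestieri [4] showed that rates can grow without bound in some commonly used approximate models, and observed that no true limit had been demonstrated. Unbounded growth is also known for a sampled split-step model [5]. In the other direction, Kakavand [6] derived an upper bound after replacing the propagator of Eq. 1 by a lumped random phase. The general upper bound for dispersive fiber is the linear value $\ln(1+\rho)$ [7], which cannot detect a decline. For Eq. 1 itself, we know of no earlier work that determines the capacity to leading order beyond the peak of Eq. 2.

We first specify the channel. Time is periodic with frame length $T$, and different frames see independent potentials. Distance is measured in units of $L$, and
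$$V\,dz=\sqrt g\sum_{|j|\le n}\sqrt{s_j}\,e^{2\pi ijt/T}\,dW_j(z),\qquad s_j=s_{-j}>0,\quad \sum_js_j=1 .$$
Here $n\ge1$, $W_0$ is a real Brownian motion, $W_1,\dots,W_n$ are complex Brownian motions, all independent with $\mathbb E|W_j(z)|^2=z$, and $W_{-j}=\overline{W_j}$. The potential thus extends to frequency $B=n/T$, as does the intensity of a signal of bandwidth $B$. Eq. 1 is read in the Stratonovich sense, which conserves energy, and $\beta\ne0$.

The transmitter and receiver use the same $N=mn$ adjacent Fourier modes, so that the signal band is $mB$. After the known dispersion is removed,
$$Y=PUX+Z,\qquad X\in\mathbb C^N,\qquad \mathbb E\|X\|^2\le\rho N.\tag{3}$$
Here $U$ is the propagator, $P$ projects onto the band, and $Z$ is standard complex Gaussian noise. The field is free to leave the band inside the fiber, and neither terminal knows $V$. The spectral efficiency, in nats, is $\mathcal C=N^{-1}\sup\mathcal I(X;Y)$, where $\mathcal I$ is mutual information. Eq. 2 does not involve $m$. Nor does it involve, except through $I_0$, the number
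$$\Delta=\frac{\pi|\beta|L\,n(n+1)}{T^2}=\pi|\beta|LB^2\Big(1+\frac1n\Big).$$

Our results are the following two bounds, proved in the Methods section.

**Lower bound.** *For each $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$ and $\Delta$, such that for all $\rho,g>0$ and all*
$$m\ge K\big(\ln(2+\rho g)+\sqrt g+g\sqrt\rho\,\big)\tag{4}$$
*we have*
$$\mathcal C\ \ge\ (1-\varepsilon)\ln(1+\rho)-(\Delta+\varepsilon)\ln\Big(1+\frac{\rho g}{\Delta}\Big)-\varepsilon.\tag{5}$$

**Upper bound.** *Put $\Delta_*=\min(\Delta,\frac12)$. For each $\varepsilon>0$ there is a constant $K'$, depending only on $\varepsilon$, $\Delta$, $n$ and $(s_j)$, such that for all $\rho>0$, $0<g\le1$ and $m\ge K'$,*
$$\mathcal C\ \le\ \ln(1+\rho)-(\Delta_*-\varepsilon)\ln\Big(1+\frac{\rho g}{1+\rho g^2}\Big)+K'.\tag{6}$$

To compare them, fix $\Delta$, $n$ and $(s_j)$, and let $\Lambda\to\infty$ with $m/\ln\Lambda\to\infty$. Take $\rho=\Lambda^a$ with $0<a\le4/5$. Then $\rho g=\Lambda^{3a-2}$ and $\rho g^2\le1$, so Eq. 4 eventually holds. For $\Delta\le1/2$ the two bounds meet:
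$$\frac{\mathcal C}{\ln\Lambda}\ \longrightarrow\ a-\Delta\max(3a-2,\,0).\tag{7}$$
The Mitra–Stark bound gives the same expression with $1$ in place of $\Delta$, and the linear upper bound gives it with $0$. Eq. 7 therefore says exactly how far the leading term of Eq. 2 can be improved in this regime.

Beyond the predicted peak at $a=2/3$, the slope of Eq. 7 is $1-3\Delta$, which changes sign at $\Delta=1/3$. For every $\Delta>1/3$, including $\Delta>1/2$, Eqs. 5 and 6 show that raising the power from $a=2/3$ to $a=4/5$ lowers $\mathcal C$ by at least
$$\Big(\tfrac{2}{15}(3\Delta_*-1)-o(1)\Big)\ln\Lambda .$$
No choice of code or detector avoids this decline. As in [1], the interfering powers rise together with the signal power.

Below the threshold the growth continues indefinitely, because Eq. 5 places no restriction on $g$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives, at every power,
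$$\liminf_{m\to\infty}\mathcal C\ \ge\ \ln\Big(1+\frac I{I_{\rm n}}\Big)-\Delta\ln\Big(1+\frac{I^3}{\Delta I_0^2I_{\rm n}}\Big).\tag{8}$$
For fixed $I_0$ and $I_{\rm n}$ the right side is $(1-3\Delta)\ln I+O(1)$ at high power, whereas Eq. 2 tends to zero like $e^{-(I/I_0)^2}$. Our input is the same white Gaussian input as in [1]. The whole difference arises in the step that replaces the output by a Gaussian with the same second moments.

The band must grow with the power for this to happen. At finite $m$ the receiver loses the light scattered out of its band, and we show below that at every power
$$\mathcal C\le\ln\big(1+mn\Lambda/\sqrt{s_1}\big).\tag{9}$$
On the other hand, Eq. 4 allows $\rho$ of order $m^{2/5}$. Hence, for $\Delta<1/3$ and with the other parameters fixed,
$$\big(\tfrac25(1-3\Delta)-o(1)\big)\ln m\ \le\ \sup_I\mathcal C\ \le\ \ln m+O(1).$$
The best rate *per unit bandwidth* then grows logarithmically with the width of the band that is coded jointly.

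The threshold has a simple explanation. A harmonic of the potential scatters one signal frequency into another efficiently only when its variation along the fiber is phase matched. Counting the phase matched components gives $2\Delta$ real unknowns for each complex signal mode. The receiver must resolve each to a relative precision $(\rho g)^{-1/2}$, which costs $\Delta\ln(\rho g)$ per mode, and $\rho g$ is proportional to $I^3$. Similar counts are familiar for Gaussian fading channels [8, 9], whose output is linear in the unknowns. Here the output is far from linear in the potential when $g$ is large. An exact correlation formula shows that the count survives multiple scattering. The upper bound shows, in the range of Eq. 7, that specially chosen inputs cannot evade the cost.

For orientation, $B=10$ GHz and $L=100$ km are the values used in the figure of [1]. With the dispersion quoted in its text, $|\beta|=10\ \mathrm{ps^2/km}$, long frames have $\Delta\approx0.31$. With the dispersion in its figure caption, $20$ ps/nm/km, they have $\Delta\approx0.75$.

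Finally, we note the scope of these results. They concern the stochastic model, with the spectrum of $V$ held fixed as the signal band widens. We do not derive that model from the nonlinear Schrödinger equation, and the threshold is not asserted for $m=1$. The lower bound is uniform in the frame length, while the constant in the upper bound depends on it. We have not determined the exact slope for $\Delta>1/2$, or whether the capacity above the threshold rises again at powers beyond $a=4/5$.

## Methods

### Averages of the propagator

Let $e_p$, $p\in\mathbb Z$, be the Fourier modes, the band being $1\le p\le N$. By complex conjugation we may assume $\beta<0$. Put $\alpha=2\pi|\beta|L/T^2$, so that $\Delta=\sum_{j=1}^n\alpha j$. With the free evolution removed, Eq. 1 has the Itô form
$$dU=-i\sqrt g\,dA\,U-\tfrac g2U\,dz,\qquad dA=\sum_{|j|\le n}\sqrt{s_j}\,M_j(z)\,dW_j,$$
$$M_j(z)e_p=e^{2\pi i\alpha j(p+j/2)z}e_{p+j}.$$
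The $M_j$ are unitary and $M_{-j}=M_j^*$. By Itô's formula the propagator $U(z',z)$ preserves norms. For $U=U(1,0)$, iteration gives the Wiener chaos expansion
$$Ux=e^{-g/2}\sum_{r\ge0}(-i\sqrt g)^r\int_{0<z_1<\dots<z_r<1}dA(z_r)\cdots dA(z_1)\,x.\tag{10}$$
Its terms are orthogonal, with mean square norms $e^{-g}g^r\|x\|^2/r!$. The term $r=0$ is the average propagator found in [1].

Second moments also obey a closed equation, as is standard for this model [10]. Define
$$S_{j,y}e_p=e^{iyp}e_{p+j},\qquad \varphi(y)=\sum_ks_k(1-\cos ky)\le\tfrac12n^2y^2.$$
Direct calculation gives $M_k(v)^*S_{j,y}M_k(v)=e^{ik(y-2\pi\alpha jv)}S_{j,y}$. Itô's formula then yields
$$\mathbb E\big[U(z',z)^*S_{j,y}U(z',z)\big]=\exp\Big(-g\int_z^{z'}\varphi(y-2\pi\alpha jv)\,dv\Big)S_{j,y}.\tag{11}$$

Take $j=0$ and write $P$ as a Fourier integral of the $S_{0,y}$. It follows that $\mathbb E[U^*PU]$ is diagonal, with entries $\Pr(1\le p+\kappa\le N)$, where the random integer $\kappa$ has characteristic function $e^{-g\varphi}$. Since $\mathbb E\kappa^2\le gn^2$,
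$$\sum_{p=1}^N\mathbb E\|PUe_p\|^2\ge N-\mathbb E|\kappa|\ge N(1-\sqrt g/m).\tag{12}$$
Each value of $\kappa$ has probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2gs_1(1-\cos y)}dy\le(gs_1)^{-1/2}.$$
For any input, the received signal power per mode is therefore at most $\rho N/\sqrt{gs_1}=N\Lambda/\sqrt{s_1}$. The Gaussian maximum entropy bound gives Eq. 9.

### Response to a change of the potential

Replace $dW_j$ by $dW_j+h_j\,dz$, where $h_{-j}=\overline{h_j}$. The expansion in Eq. 10 may be differentiated term by term in mean square, since $\sum_r rg^r/r!<\infty$. The derivative of $Ux$ in the direction $h$ is
$$-i\sqrt g\sum_j\sqrt{s_j}\int_0^1h_j(z)D_j(z)x\,dz,\qquad D_j(z)=U(1,z)M_j(z)U(z,0).\tag{13}$$

We can compute the correlation of $D_j$ along the fiber exactly. Let $z'=z+u\ge z$ and $\psi=U(z,0)e_p$, and take inner products linear in the second argument. Conservation of the norm gives
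$$\langle D_j(z)e_p,D_j(z')e_p\rangle=\langle\psi,\ M_j(z)^*\,U(z',z)^*M_j(z')U(z',z)\,\psi\rangle .$$
The propagator $U(z',z)$ is independent of $\psi$, and we average it by Eq. 11. This leaves a multiple of $M_j(z)^*M_j(z')=e^{i\pi\alpha j^2u}S_{0,2\pi\alpha ju}$, whose mean in the state $\psi$ is again given by Eq. 11. Thus
$$\mathbb E\langle D_j(z)e_p,D_j(z')e_p\rangle=e^{2\pi i\alpha j(p+j/2)u}\exp\Big(-gz\,\varphi(2\pi\alpha ju)-g\int_0^u\varphi(2\pi\alpha jv)\,dv\Big).$$
The last factor is at least $1-b^2u^2/2$, where $b=4\pi\Delta\sqrt g\ge2\pi\alpha n^2\sqrt g$. In the Hilbert space $\mathcal H$ of square integrable random vectors we therefore have
$$D_j(z)e_p=e^{2\pi i\alpha j(p+j/2)z}f(z),\qquad\|f(z)\|=1,\qquad\|f(z)-f(z')\|\le b|z-z'|,\tag{14}$$
where $f$ depends on $j$ and $p$.

### Counting the phase matched components

We need the following approximation statement. *Let an interval of frequencies have length $\Omega$, and let $\sigma,R>0$ with $\sigma R\ge1$. There is a subspace $\mathcal E\subset L^2[0,1]$ of dimension at most $(1+2\sigma)(\Omega+3R)+1$ with this property. For every $\nu$ in the interval and every $f$ as in Eq. 14, the function $e^{2\pi i\nu z}f(z)$ lies within distance*
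$$\delta=C_0\big(b/R+e^{-\sigma R}\big)$$
*of $\mathcal E\otimes\mathcal H$, where $C_0$ is an absolute constant.*

The proof uses the rapidly convergent sampling series of Helms and Thomas [11]. By modulation we may center the interval at zero. Extend $f$ by constants to the real line, and convolve it with the probability density proportional to $\mathrm{sinc}^4(Rz/2)$, where $\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$. The result $f_R$ is bounded by $1$, has spectrum in $[-R,R]$, and differs from $f$ by $O(b/R)$.

Put $F(z)=e^{2\pi i\nu z}f_R(z)$, $r=\lfloor\sigma R\rfloor$, $\omega(y)=\mathrm{sinc}^r(Ry/r)$ and $\Omega'=\Omega+3R$. The function $y\mapsto F(y)\omega(z-y)$ is square integrable, with spectrum in $[-\Omega'/2,\Omega'/2]$. Its sampling series, evaluated at $y=z$, reads
$$F(z)=\sum_{k\in\mathbb Z}F(k/\Omega')\,\mathrm{sinc}(\Omega'z-k)\,\omega(z-k/\Omega').$$
Let $\mathcal E$ be spanned by the scalar factors with $k/\Omega'\in[-\sigma,1+\sigma]$. For $z\in[0,1]$, an omitted term has $|\Omega'z-k|>\sigma\Omega'\ge1$, and its norm is at most $\pi^{-r-1}\sigma\Omega'/|\Omega'z-k|^2$. These norms sum to at most $4\pi^{-r-1}\le4e^{-\sigma R}$, which proves the statement.

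### Proof of the lower bound

Let $X$ be white Gaussian with power $\rho$ per mode. By the chain rule,
$$\mathcal I(X;Y)\ge\mathcal I(X;Y|W)-\mathcal I(W;Y|X).$$
The squared singular values $x$ of $PUP$ lie in $[0,1]$, where $\ln(1+\rho x)\ge x\ln(1+\rho)$. Eq. 12 therefore gives
$$\mathcal I(X;Y|W)\ge N(1-\sqrt g/m)\ln(1+\rho).\tag{15}$$

For the second term we use Efroimovich's inequality [12]. If $\xi$ is a finite list of independent standard real Gaussians and $F$ is a polynomial with values in $\mathbb C^N$, it states that
$$\mathcal I(\xi;F(\xi)+Z)\le\tfrac12\sum_k\ln\big(1+2\,\mathbb E\|\partial_kF\|^2\big).$$
This form follows from the multidimensional inequality in [13, Section 2.2] by rescaling each coordinate.

The inequality extends to $F=PUx$, regarded as a function of the coordinates $\xi_k$ of $dW$ in an orthonormal basis. Indeed, truncating the Hermite expansion of $F$ does not increase any $\mathbb E\|\partial_kF\|^2$. The truncations converge in mean square, and mutual information is lower semicontinuous. Averaging over $X$ with Jensen's inequality, we obtain
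$$\mathcal I(W;Y|X)\le\tfrac12\sum_k\ln(1+J_k),\qquad J_k=2\rho\sum_{p=1}^N\mathbb E\|\partial_kUe_p\|^2.\tag{16}$$

We now choose the basis. For $j\ge1$, the frequencies $\alpha j(p\pm j/2)$ with $1\le p\le N$ lie in an interval of length $\alpha j(N+n)$. Let $\mathcal E_j$ be the subspace constructed above for this interval, with $R=\sigma m$. Complete an orthonormal basis of $\mathcal E_j$ to one of $L^2[0,1]$, and expand $dW_j$ in the complex conjugates of these functions. Each basis function $\chi$ contributes two real coordinates. By Eq. 13 their two values of $J_k$ sum to
$$2\rho gs_j\sum_{p=1}^N\mathbb E\Big(\Big\|\int_0^1\bar\chi\,D_je_p\,dz\Big\|^2+\Big\|\int_0^1\chi\,D_{-j}e_p\,dz\Big\|^2\Big).$$
For $j=0$ only the constant basis function contributes, since $D_0(z)=U$.

By Parseval's identity $\sum_kJ_k=2\rho gN$. Call a coordinate *retained* if it comes from some $\mathcal E_j$ or is the constant coordinate of $dW_0$. Apply the approximation statement to $D_je_p$, and its complex conjugate to $D_{-j}e_p$. It shows that the coordinates not retained contribute at most $2\rho gN\delta^2$ to $\sum_kJ_k$. The number $d$ of retained coordinates satisfies
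$$\frac d{2N}\le(1+2\sigma)\Big(\Delta\Big(1+\frac1m\Big)+3\sigma\Big)+\frac2m\le\Delta+\varepsilon,$$
once $\sigma$ is small and $m$ is large in terms of $\varepsilon$ and $\Delta$.

In Eq. 16 use concavity for the retained coordinates and $\ln(1+J)\le J$ for the rest. Since $x\ln(1+\rho g/x)$ increases with $x$,
$$\frac1N\,\mathcal I(W;Y|X)\le(\Delta+\varepsilon)\ln\Big(1+\frac{\rho g}\Delta\Big)+C_0^2\rho g\Big(\frac{4\pi\Delta\sqrt g}{\sigma m}+e^{-\sigma^2m}\Big)^2 .$$
If $K$ is large enough in Eq. 4, then $\sigma R\ge1$, the last term is at most $\varepsilon$, and $\sqrt g/m\le\varepsilon$. Together with Eq. 15 this proves Eq. 5.

### Reduction of the upper bound to a random determinant

Now let $X$ be any admissible input, and let $g\le1$. Write $A$ for the $N\times N$ Gaussian matrix $P\big(\int_0^1dA\big)P$. Put $\tau=g/(1+\rho g^2)$ and, for $x\in\mathbb C^N$,
$$\Phi(x)=-\ln\mathbb E\,e^{-\tau\|Ax\|^2}=\tfrac12\ln\det(1+2\tau\Sigma_x).$$
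Here $\Sigma_x$ is the covariance of $Ax$ in $\mathbb R^{2N}$, and $\operatorname{tr}\Sigma_x\le\|x\|^2$.

First we bound the information that the output carries about the potential. For fixed $x$, any positive function $q$, and an independent copy $W'$ of $W$, nonnegativity of relative entropy gives
$$\mathcal I(W;Y|X=x)\ge\mathbb E\ln q(W,Y)-\mathbb E\ln\mathbb E_{W'}\,q(W',Y).$$
Choose
$$q(W,y)=\exp\Big(-\frac{e^g}{1+\rho g^2}\big\|y-e^{-g/2}(x-i\sqrt g\,Ax)\big\|^2\Big).$$
The terms with $r\ge2$ in Eq. 10 have total mean square norm at most $g^2\|x\|^2/2$. Hence the average of $\ln q(W,Y)$, including the average over $X$, is at least $-eN$. For a centered Gaussian vector $v$, the function $\mathbb E\,e^{-\|c+v\|^2}$ is largest at $c=0$. Therefore $\mathbb E_{W'}\,q(W',y)\le e^{-\Phi(x)}$ for every $y$, and
$$\mathcal I(W;Y|X)\ge\mathbb E\,\Phi(X)-eN.\tag{17}$$

Next we replace $X$ by $Y$ in $\Phi$. From $\Sigma_y\le2\Sigma_x+2\Sigma_{y-x}$ we get
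$$\Phi(y)\le\Phi(x)+N\ln2+2\tau\|y-x\|^2.$$
Also $\mathbb E\|Ux-x\|^2=2(1-e^{-g/2})\|x\|^2$, so that $\mathbb E\|Y-X\|^2\le N(1+\rho g)$. Since $\tau(1+\rho g)\le1$, Eq. 17 implies $\mathcal I(W;Y|X)\ge\mathbb E\,\Phi(Y)-6N$. With $h$ denoting differential entropy,
$$\mathcal I(X;Y)=h(Y)-h(Z)-\mathcal I(W;Y|X)\le h(Y)-\mathbb E\,\Phi(Y)-N\ln(\pi e)+6N.$$

Finally, bound $h(Y)$ by its cross entropy against the density proportional to $\exp\big(-\|y\|^2/(1+\rho)-\Phi(y)\big)$, and use $\mathbb E\|Y\|^2\le N(1+\rho)$. The result is
$$\mathcal C\le\ln(1+\rho)+\frac1N\ln Q\big(\tau(1+\rho)\big)+6,\tag{18}$$
where
$$Q(\lambda)=\mathbb E\,e^{-\lambda\|AG\|^2}=\mathbb E\det(1+\lambda A^*A)^{-1}.$$
Here and below $G$ is an independent standard complex Gaussian vector of the appropriate dimension. The input distribution no longer appears.

### Estimate of the determinant

We may assume $\varepsilon<\Delta_*$. We show that, for all sufficiently large $N$ and all $\lambda>0$,
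$$Q(\lambda)\le C_1^N(1+\lambda)^{-(\Delta_*-\varepsilon)N},\tag{19}$$
with $C_1$ and the threshold on $N$ depending only on $\varepsilon$, $\Delta$, $n$ and $(s_j)$. Since $\tau(1+\rho)\ge\rho g/(1+\rho g^2)$, Eqs. 18 and 19 give Eq. 6.

The plan is to deform a large submatrix into a diagonal one. Deformations by quadratic weights are due to Strassen [14], and their use for bounding the dimension of the zero set of a bilinear map appears in [15]. We need a version for Gaussian integrals that is uniform in $N$, and we obtain it from a theorem of Berndtsson [16].

*Making the diagonals independent.* Write $A=\sum_k\xi_kA_k$, a finite sum with independent standard real Gaussians $\xi_k$. Let $\tilde A=\sum_k\zeta_kA_k$, with standard complex Gaussians $\zeta_k$. For fixed $x$, let $\Gamma$ be the Gram matrix of the vectors $A_kx$. Concavity of $\ln\det$, applied to $\Gamma$ and $\bar\Gamma$, gives
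$$\mathbb E\,e^{-\lambda\|Ax\|^2}=\det(1+2\lambda\operatorname{Re}\Gamma)^{-1/2}\le\det(1+2\lambda\Gamma)^{-1/2}=\big(\mathbb E\,e^{-2\lambda\|\tilde Ax\|^2}\big)^{1/2}.$$
Averaging over $x=G$ and using Jensen's inequality,
$$Q(\lambda)^2\le\mathbb E\det(1+2\lambda\tilde A^*\tilde A)^{-1}.\tag{20}$$
The matrix $\tilde A$ has the law of $(A'+iA'')/\sqrt2$, where $A'$ and $A''$ are independent copies of $A$. Its nonzero entries are thus
$$\tilde A_{p+j,p}=\sqrt{s_j}\int_0^1e^{2\pi i\alpha j(p+j/2)z}\,d\tilde W_j(z),\qquad\tilde W_j=(W_j'+iW_j'')/\sqrt2 .$$
We have $\mathbb E\,\tilde W_j(z)\tilde W_k(z)=0$ and $\mathbb E\,\tilde W_j(z)\overline{\tilde W_k(z)}=\delta_{jk}z$. The $2n+1$ diagonals of $\tilde A$ are therefore independent and circularly symmetric.

*Choosing a submatrix.* Take a large integer $\ell$, and for $0<|j|\le n$ set
$$r_j=\big\lfloor(\Delta_*/\Delta)\,\alpha|j|\,(\ell-2n)\big\rfloor .$$
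Then $r_j\le\alpha|j|\ell$ and $2\Delta_*\ell-4n\le\sum_jr_j\le\ell-2n$.

Cut the band into $\lfloor N/\ell\rfloor$ blocks of $\ell$ consecutive modes, discarding the remainder. In each block skip the first $n$ modes, and then take consecutive runs of $r_{-n},\dots,r_{-1},r_1,\dots,r_n$ modes. Pair each mode $p$ in run $j$ with $q=p+j$, which lies in the same block. This gives pairs $(p_i,q_i)$, $1\le i\le M$, in which both sequences are strictly increasing. If $\ell$ and $N/\ell$ are large enough, then $(2\Delta_*-\varepsilon)N\le M\le N$.

Let $H_{ik}=\tilde A_{q_i,p_k}$. Deleting rows and columns cannot increase singular values, so Eq. 20 remains true with $H$ in place of $\tilde A$.

*Removing the off-diagonal entries.* Define integers $c_k$ and $d_{ik}$ by
$$c_1=0,\qquad c_{k+1}-c_k=(q_k+q_{k+1})(p_{k+1}-p_k),\qquad d_{ik}=c_k-c_i-2q_i(p_k-p_i).$$
Then $d_{ii}=0$. For $k>i$,
$$d_{ik}=\sum_{l=i}^{k-1}(q_l+q_{l+1}-2q_i)(p_{l+1}-p_l)>0,$$
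and for $k<i$,
$$d_{ik}=\sum_{l=k}^{i-1}(2q_i-q_l-q_{l+1})(p_{l+1}-p_l)>0 .$$
Hence $H(w)_{ik}=w^{d_{ik}}H_{ik}$ is a polynomial in $w\in\mathbb C$. It satisfies $H(1)=H$, and $H(0)$ is the diagonal part of $H$.

Moreover, $d_{ik}-(q_i-p_k)^2$ is a function of $i$ plus a function of $k$. For $|w|=1$, multiplying the $j$th diagonal of $\tilde A$ by $w^{j^2}$ does not change its law. So $H(w)$ has the law of $H$ up to phases on its rows and columns, and
$$\Psi(w)=-\ln\mathbb E\,e^{-2\lambda\|H(w)G\|^2}$$
is constant on the unit circle.

Berndtsson's theorem [16, Theorem 1.2] says the following. If $\phi(w,v)$ is plurisubharmonic on $\mathbb C\times\mathbb C^k$ and invariant under $v\mapsto e^{i\vartheta}v$, then $-\ln\int e^{-\phi(w,v)}dv$ is subharmonic in $w$. We apply it with $v=(\zeta,G)$ and
$$\phi=\|\zeta\|^2+\|G\|^2+2\lambda\|H(w)G\|^2 .$$
Since $H(w)$ is complex linear in $\zeta$, this is a sum of squared moduli of holomorphic polynomials, and it has the required invariance. Thus $\Psi$ is subharmonic. The mean value inequality gives $\Psi(0)\le\Psi(1)$, and so
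$$Q(\lambda)^2\le\mathbb E\prod_{i=1}^M\big(1+2\lambda|H_{ii}|^2\big)^{-1}.\tag{21}$$

*The diagonal entries.* We claim that the covariance matrix of the $H_{ii}$ is at least $c$ times the identity, with $c>0$ independent of $N$. Entries with different $j$ are independent, so fix $j$ with $r_j\ge1$. For coefficients $v_p$ supported on the runs labelled $j$,
$$\mathbb E\Big|\sum_pv_p\tilde A_{p+j,p}\Big|^2=\frac{s_j}{\alpha|j|}\int\Big|\sum_pv_pe^{2\pi ipy}\Big|^2dy,$$
the integral being over an interval of length $\alpha|j|\ge r_j/\ell$.

Up to a factor of modulus one, the sum inside the integral is $\sum_{l=0}^{r_j-1}e^{2\pi ily}f_l(y)$, where each $f_l$ has period $1/\ell$. Its values at $y+k/\ell$, $0\le k<r_j$, are obtained from the numbers $e^{2\pi ily}f_l(y)$ by the Vandermonde matrix $(e^{2\pi ikl/\ell})$. This matrix is invertible because $r_j\le\ell$. Let $\gamma>0$ be its least singular value. Integrating $y$ over one period, and using Parseval's identity, bounds the integral below by $\gamma^2\ell^{-1}\sum_p|v_p|^2$. This proves the claim.

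We may therefore write $(H_{ii})$, in law, as $\sqrt c\,G$ plus an independent Gaussian vector. Condition on the latter. A shift can only reduce the mean of each factor in Eq. 21, because $(1+2\lambda|x|^2)^{-1}$ is a positive mixture of centered Gaussian functions of $x$. Hence
$$Q(\lambda)^2\le\Big(\mathbb E\,\frac1{1+2c\lambda|G_1|^2}\Big)^M .$$
The expectation is at most $1$. It is also at most $(2c\lambda)^{-(1-\varepsilon)}\,\mathbb E|G_1|^{-2(1-\varepsilon)}$, and this moment is finite. It is therefore bounded by a constant times $(1+\lambda)^{-(1-\varepsilon)}$. Since $(1-\varepsilon)M/2\ge(\Delta_*-\varepsilon)N$, Eq. 19 follows, and with it the upper bound.
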